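# LIMITS ON ESTIMATING THE DUALITY GAP OF A SEPARABLE NONCONVEX PROBLEM FROM ITS SUBPROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The estimate of Bertsekas and Sandell bounds the duality gap of a separable problem with $I$ terms and $m$ coupling constraints by examining one term at a time. We study how much can be gained by examining groups of terms. Let $G(S)$ be the largest gap, over all right-hand sides, of the subproblem formed by the terms in $S$. For problems with compact data we have $G(S\cup T)\le G(S)+G(T)$, and the full gap is at most the cost of covering the worst $m$ terms by subproblems priced at their gaps. The main results are two converses. With $24I^4$ constraints, every finite nonnegative set function satisfying the preceding inequality is the gap function of some problem. For all $m$ and $I$, and any prescribed bounds on the gaps of a covering family of subproblems, the covering estimate is best possible to within a factor $O(\log\log m)$. The examples have linear constraints and concave piecewise linear costs on cubes.

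## 1. INTRODUCTION

A separable nonconvex problem with few coupling constraints has a small duality gap, however many terms it contains. Aubin and Ekeland [1] and Bertsekas and Sandell [2] expressed this by estimates of the form $(m+1)\max_i\rho_i$, where $\rho_i$ measures the nonconvexity of the $i$th term. For linear constraints, Udell and Boyd [3] reduced the estimate to the sum of the $m$ largest $\rho_i$ and showed that this sum can be attained. Bi and Tang [4] introduced finer measures for each term. Further improvements use additional information, such as the geometry of the convexified solution [5] or smoothness [6].

The estimates of [1]-[4] are assembled from numbers attached to single terms, so they cannot detect that one term compensates for another. Suppose that a demand is to be met by generating units whose cost equals their output. The first unit has output set $[0,1]$, and every other unit has output set $\{0\}\cup[1,2]$. The estimate of [2] is 2. Yet the first unit together with any other has output set $[0,3]$ and no gap, and Proposition 1 below concludes from these pairs that the whole problem has no gap.

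Our aim is to find out how far such reasoning can be carried. The upper estimate is simple, and most of the paper concerns examples showing that little more is true. We characterize the possible gaps of all $2^I-1$ subproblems simultaneously (Proposition 2). We then show that the upper estimate is nearly optimal for each number of constraints and each choice of bounds on the subproblems (Proposition 3). Examples made of independent terms, which suffice for single-term estimates, can fall short here by a factor of about $\ln m$ (Proposition 4).

The closest earlier work concerns the Hausdorff distance $d(A)$ between a compact set and its convex hull. Fradelizi, Madiman, Marsiglietti, and Zvavitch [7, Section 7] proved that $d(A+B+C)\le d(A+B)+d(B+C)$, and our Proposition 1 adapts their argument. Van Hintum [8] constructed sets in $\mathbb R^n$, $n\ge3$, for which averaging fewer than $n$ copies does not reduce $d$. We know of no earlier description of all the inequalities among subsums, either for duality gaps or for $d$. A description for $d$ follows from our results (Proposition 5).

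## 2. AN ESTIMATE IN TERMS OF SUBPROBLEMS

Let $N=\{1,\dots,I\}$. For each $i\in N$ we are given a nonempty set $X_i\subset\mathbb R^{p_i}$ and functions $f_i:X_i\to\mathbb R$ and $h_i:X_i\to\mathbb R^m$. For a nonempty $S\subset N$ and $b\in\mathbb R^m$, consider the subproblem

$$(\mathrm P_S)\qquad \text{minimize}\quad\sum_{i\in S}f_i(x_i)\qquad\text{subject to}\quad x_i\in X_i,\quad\sum_{i\in S}h_i(x_i)\le b .$$

Vector inequalities are componentwise. Throughout the paper we make the following assumption, which is Assumption A2 of [2].

**Assumption A:** Each set $\{(x,h_i(x),f_i(x))\mid x\in X_i\}$ is compact.

Let $P_S(b)$ be the optimal value of $(\mathrm P_S)$, with a minimum over the empty set taken to be $+\infty$. Let $D_S(b)$ be the optimal value of the dual problem

$$(\mathrm D_S)\qquad\text{maximize}\quad\sum_{i\in S}\min_{x\in X_i}\,[f_i(x)+\mu'h_i(x)]-\mu'b\qquad\text{subject to}\quad\mu\ge0 .$$

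Put $Y_i=\{(h_i(x),f_i(x))\mid x\in X_i\}$ and $Y_S=\sum_{i\in S}Y_i$. These sets are compact, and the minimax theorem gives

$$D_S(b)=\min\{u\mid (z,u)\in\operatorname{conv}(Y_S),\ z\le b\}.\tag{1}$$

The *gap function* of the problem is

$$G(S)=\sup\{P_S(b)-D_S(b)\mid D_S(b)<\infty\}\in[0,\infty].\tag{2}$$

Under Assumption A3 of [2], the proof given there, applied to one term, shows that $G(\{i\})\le\rho_i$. For linear $h_i$, that assumption asks that for every $\tilde x\in\operatorname{conv}(X_i)$ there be an $x\in X_i$ with $h_i(x)\le h_i(\tilde x)$. We call a problem *concave* if each $X_i$ is a unit cube, each $h_i$ is linear, and each $f_i$ is concave and piecewise linear. Concave problems satisfy both Assumption A and Assumption A3.

Suppose that we know bounds

$$G(T)\le w(T)<\infty,\qquad T\in\mathcal F,\tag{3}$$

where $w\ge0$ and $\mathcal F$ is a family of nonempty sets with union $N$. For $J\subset N$, let $C(J)$ be the least value of $\sum w(T)$ over subfamilies of $\mathcal F$ whose union contains $J$. The function $C$ is nondecreasing and subadditive, with $C(\emptyset)=0$. For real $n\ge0$ define

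$$C_n=\max\{C(J)\mid J\subset N,\ |J|\le n\}.$$

**Proposition 1:** Under Assumption A, all nonempty $S,T\subset N$, disjoint or not, satisfy

$$G(S\cup T)\le G(S)+G(T).\tag{4}$$

If Eq. 3 holds, then

$$G(N)\le C_m .\tag{5}$$

**Proof:** Let $G(T)$ be finite and let $(z_i,u_i)\in\operatorname{conv}(Y_i)$, $i\in T$. Apply Eqs. 1 and 2 with $b=\sum_{i\in T}z_i$. They show that these points can be replaced by points of the sets $Y_i$ so that $\sum z_i$ does not increase and $\sum u_i$ increases by at most $G(T)$. Call this operation a repair of $T$. Starting from a minimizer in Eq. 1 for $S\cup T$, and repairing first $S$ and then $T$, we obtain Eq. 4.

For Eq. 5 we use the Shapley-Folkman argument in the form found in [3],[4]. Represent a minimizer in Eq. 1 for $N$ using finitely many points of each $Y_i$. Their weights solve a linear program with $I$ equations and $m$ inequalities, in addition to nonnegativity. A basic optimal solution has at most $I+m$ positive weights, and each index has at least one. Hence the set $J$ of indices with more than one positive weight has at most $m$ elements. Repairing in turn the sets of a cheapest cover of $J$ gives a feasible solution of cost at most $D_N(b)+C(J)$. Q.E.D.

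If $\mathcal F$ consists of the singletons and $w(\{i\})=\rho_i$, then $C_m$ is the sum of the $m$ largest $\rho_i$. If $k\le I$ and all subproblems with $k$ terms have gap at most $E_k$, then $G(N)\le\lceil m/k\rceil E_k$. The example of the introduction is covered by overlapping pairs of price zero.

## 3. PROBLEMS WITH PRESCRIBED GAPS

Our main examples come from one construction. Its data are:

- a nonempty index set $J\subset N$;
- a family $\mathcal H$ of nonempty sets with union $J$, and prices $w(T)\ge0$ for $T\in\mathcal H$;
- nonnegative vectors $a_{iT}\in\mathbb R^{r}$ for $i\in T\in\mathcal H$.

One may regard $T$ as a project that any of its members can fund and that serves all of them at once. A term that is served by no project pays a penalty.

Term $i\in J$ has a variable $s_i$, and two variables $y_{iT}$ and $c_{iT}$ for each $T\in\mathcal H$ containing $i$. All variables range over $[0,1]$. Write $y_T=\sum_{j\in T}y_{jT}$. The left-hand sides of the coupling constraints are

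$$s_i,\qquad -s_i,\qquad \sum_{T\ni i}(c_{iT}-y_T)\,a_{iT},\qquad i\in J,\tag{6}$$

which makes $|J|(r+2)$ linear constraints. In a subproblem, the variables of absent terms are replaced by zero. The costs are

$$f_i=\sum_{T\ni i}w(T)y_{iT}+M\min\Big\{\theta(s_i),\ \min_{T\ni i}\pi_{iT}\Big\},\tag{7}$$

where

$$M=\sum_{T\in\mathcal H}w(T),\qquad\theta(s)=\min\{2s,2-2s\},\qquad\pi_{iT}=1-\max\{c_{iT},y_{iT}\}.$$

We refer to the two parts of Eq. 7 as the linear cost and the penalty. Both are nonnegative. Terms outside $J$ have $f_i=0$ and $h_i=0$, and rows of zeros may be added to increase the number of constraints. This is the *basic example*.

In the *extended example*, $\mathcal H$ consists of all nonempty subsets of $J$. For each ordered pair $(i,j)$ of distinct elements of $J$, term $i$ receives a further variable $v_{ij}\in[0,1]$ and term $j$ receives a further variable $\bar v_{ij}\in[0,1]$. We add two constraints with left-hand sides $\pm(v_{ij}+\bar v_{ij})$, and we redefine

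$$\pi_{iT}=1-\max\{c_{iT},y_{iT}\}+\sum_{j\in T\setminus\{i\}}\theta(v_{ij}).$$

The new variables let a term benefit from the presence of another. Both examples are concave problems.

Let $S=J$ in the basic example, and let $S$ be any nonempty subset of $J$ in the extended example. Call a nonnegative vector $(y_T)_{T\in\mathcal H}$ *sufficient* for $S$ if, for each $i\in S$, there is a set $T(i)\in\mathcal H$ such that

$$i\in T(i)\subset S,\qquad\sum_{T\ni i}y_T\,a_{iT}\ge a_{iT(i)} .\tag{8}$$

Let $V(S)$ be the least value of $\sum_Tw(T)y_T$ over sufficient vectors. The vector of ones is sufficient, so $V(S)\le M$.

**Lemma 1:** In both examples $G(T)\le w(T)$ for all $T\in\mathcal H$, and $G(S)\ge V(S)$ for the sets $S$ just specified.

**Proof:** Let $T\in\mathcal H$ and $D_T(b)<\infty$. Take a convex combination attaining the minimum in Eq. 1, and average the corresponding variables. The result is a feasible point of $(\mathrm P_T)$ whose linear cost is at most $D_T(b)$.

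If $\sum_{j\in T}(1-y_{jT})\le1$, raise every $y_{jT}$ to 1. Otherwise raise these variables, within $[0,1]$, by a total of exactly 1, and set $c_{iT}=1$ for all $i\in T$. In either case no expression in Eq. 6 increases, the linear cost increases by at most $w(T)$, and $\max\{c_{iT},y_{iT}\}=1$ for all $i\in T$. In the extended example we also redistribute each sum $v_{ij}+\bar v_{ij}$ with $i,j\in T$ so that $v_{ij}\in\{0,1\}$. This is possible because $\{0,1\}+[0,1]=[0,2]$. All penalties now vanish, and therefore $P_T(b)\le D_T(b)+w(T)$.

For the lower bound, choose $b$ so that the constraints of $(\mathrm P_S)$ read $s_i=1/2$ for $i\in S$, $s_i=0$ for $i\notin S$, and

$$\sum_{T\ni i}(c_{iT}-y_T)\,a_{iT}\le0,\qquad i\in J.\tag{9}$$

In the extended example, require also that $v_{ij}+\bar v_{ij}$ equal $1/2$ when $i\in S$ and $j\notin S$, and equal 0 otherwise. There is a feasible point with all $c_{iT}$ and $y_{iT}$ equal to zero. It is the midpoint of two points of cost zero, obtained by changing all its $s_i$ to 0 or all to 1. Hence $D_S(b)=0$.

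Consider now any feasible point. For $i\in S$, let $\alpha_i$ be the largest value of $\max\{c_{iT},y_{iT}\}$ over $T\in\mathcal H$ with $i\in T\subset S$, and let $T(i)$ attain it. We have $\theta(s_i)=1$. If $i\in T\not\subset S$, which can happen only in the extended example, then $v_{ij}=1/2$ for some $j\in T$, so $\pi_{iT}\ge1$. Thus the penalty of term $i$ is at least $M(1-\alpha_i)$.

Put $\alpha=\min_{i\in S}\alpha_i$. Equation 9 and the inequalities $y_T\ge y_{iT}$ give

$$\sum_{T\ni i}y_T\,a_{iT}\ge\alpha\,a_{iT(i)},\qquad i\in S .$$

If $\alpha>0$, the vector $(y_T/\alpha)$ is therefore sufficient. In all cases the linear cost is at least $\alpha V(S)$, and the total cost is at least $\alpha V(S)+(1-\alpha)M\ge V(S)$. Q.E.D.

If the vectors $a_{iT}$ belonging to each $i$ are distinct unit vectors, Eq. 8 says that $y_{T(i)}\ge1$, and $V$ is the cost of a cover. This choice may need exponentially many constraints. To economize we encode the projects by words, as in the superimposed codes of Kautz and Singleton [9]. For a word $\phi$ of length $L$ over an alphabet of $Q$ symbols, let $\chi(\phi)\in\{0,1\}^{LQ}$ have component $(l,q)$ equal to 1 exactly when $\phi(l)=q$.

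**Proposition 2:** Let $g$ be a finite nonnegative function on the nonempty subsets of $N$, and let $m\ge24I^4$. Then $g$ is the gap function of a problem with $m$ constraints satisfying Assumption A if and only if

$$g(S\cup T)\le g(S)+g(T)\quad\text{for all nonempty }S,T\subset N.\tag{10}$$

The problem can be taken to be concave.

**Proof:** Necessity is Eq. 4. For sufficiency let $L=2I^2$ and $Q=11I$. A uniformly random word agrees with a given word in at least $I$ positions with probability at most

$$\binom{2I^2}{I}(11I)^{-I}\le(2e/11)^I<2^{-I}.$$

Choosing words one at a time, as in Gilbert's argument [10], we can thus assign a word $\phi_T$ to each nonempty $T\subset N$ so that any two agree in fewer than $I$ positions.

Take the extended example with $J=N$, $w=g$, and $a_{iT}=g(T)\chi(\phi_T)$. The number of its constraints is

$$I(22I^3+2)+2I(I-1)\le24I^4 .$$

By Lemma 1 it remains to prove that $V(S)\ge g(S)$.

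Let $y$ be sufficient for $S$, and let $T_1,\dots,T_t$ be the distinct sets among the $T(i)$. Their union is $S$, and $t\le I$. Let $\mathcal R$ be the family of all other nonempty subsets of $N$.

Fix $k$, and choose $i$ with $T(i)=T_k$. There are at least $2I^2-I^2=I^2$ positions $l$ at which $\phi_{T_k}$ differs from every $\phi_{T_j}$ with $j\ne k$. At each such position, component $(l,\phi_{T_k}(l))$ of Eq. 8 implies

$$g(T_k)\le g(T_k)y_{T_k}+\sum_{T\in\mathcal R:\ \phi_T(l)=\phi_{T_k}(l)}g(T)y_T .$$

A given $T\in\mathcal R$ appears in fewer than $I$ of these inequalities. Their average therefore yields

$$g(T_k)\le g(T_k)y_{T_k}+\frac1I\sum_{T\in\mathcal R}g(T)y_T .$$

Summing over $k$ and using Eq. 10, we obtain

$$g(S)\le\sum_{k=1}^tg(T_k)\le\sum_Tg(T)y_T .$$

Q.E.D.

Thus every relation among finite subproblem gaps that holds for all $m$ is a consequence of Eq. 4. Although $2^I-1$ numbers are prescribed, polynomially many constraints suffice to realize them. At least $I$ constraints are sometimes necessary, as Eq. 5 shows for $g(S)=|S|$. We place no limit on the dimensions $p_i$, which are exponential in this construction.

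## 4. SHARPNESS FOR A GIVEN NUMBER OF CONSTRAINTS

In large-scale problems $m$ is typically much smaller than $I$, and Proposition 2 does not apply. Fix $N$, $\mathcal F$, and $w$ as in Section 2. Let $\Gamma_m$ be the supremum of $G(N)$ over all *concave* problems with $m$ constraints that satisfy Eq. 3. No valid estimate that uses only $m$ and the bounds of Eq. 3 can be smaller than $\Gamma_m$.

**Proposition 3:** There is an absolute constant $\kappa$ such that, for all $m\ge1$ and all $N$, $\mathcal F$, and $w$,

$$\frac{C_m}{\kappa\ln\ln(m+2)}\le\Gamma_m\le C_m .\tag{11}$$

If $m\ge24I^4$, then $\Gamma_m=C_m$.

The proof needs far shorter words than those of Section 3. Different projects may then share a word at an index, and many partly funded projects may together imitate a fully funded one. The next lemma confines this to a small fraction of the indices. It uses repeated hashing in the manner of the count-min sketch [11], with one choice of words that works for all vectors $y$.

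**Lemma 2:** Let $n\ge1$ be real, let $K$ be a positive integer, and let $|J|\le n$. Put

$$Q=2^{19}K^2,\qquad L=260K\lceil\log_2(3n)\rceil .$$

There are words $\phi_{iT}$, $i\in T\subset J$, of length $L$ over $Q$ symbols with the following property. For every nonnegative vector $(y_T)$ with $\sum_T|T|y_T\le n$, at most $n/K$ indices $i\in J$ satisfy both of these conditions:

(i) $y_T<1/2$ for every $T\ni i$;

(ii) for every position $l$ there is a symbol $q$ with $\sum_{T\ni i:\ \phi_{iT}(l)=q}y_T\ge1$.

**Proof:** Call a family $\mathcal A$ of distinct nonempty subsets of $J$ *small* if $\sum_{T\in\mathcal A}|T|\le64n$. Such a family can be recorded by listing the elements of its sets, marking the last element of each set, and padding with blanks. Hence there are at most $(3n)^{64n}$ small families.

Say that $\mathcal A$ has a *collision* at $(i,l)$ if two of its sets $T\ne T'$ contain $i$ and satisfy $\phi_{iT}(l)=\phi_{iT'}(l)$. Say that $\mathcal A$ *confuses* $i$ if this happens for at least $L/2$ positions. We first choose the words so that

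$$\text{every small family confuses at most } n/(2K)\text{ indices.}\tag{12}$$

Choose all symbols independently and uniformly, and fix a small family $\mathcal A$. At most $n/(4K)$ indices belong to more than $256K$ of its sets. At any other index, a collision at a given position has probability at most $(256K)^2/(2Q)=1/16$. Such an index is therefore confused with probability at most $2^L16^{-L/2}=2^{-L}$, independently of the other indices. The probability that $n/(4K)$ or more of these indices are confused is at most $2^n2^{-Ln/(4K)}$. Since

$$(3n)^{64n}\,2^n\,2^{-Ln/(4K)}\le2^{\,n-n\log_2(3n)}<1,$$

some choice of words satisfies Eq. 12. Fix that choice.

Now let $y$ be given, and let $Z$ be the set of indices satisfying (i) and (ii). We may assume that $Z$ is nonempty. Form a random family $\mathcal A$ by including each nonempty $T$ independently with probability $\min\{1,16y_T\}$. The expected sum of the sizes of its sets is at most $16n$, so $\mathcal A$ is small with probability at least $3/4$.

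Take $i\in Z$ and a position $l$. The sets in the sum in (ii) have total weight at least 1, and each has weight less than $1/2$. They can therefore be split into two groups, each of weight at least $1/4$. The family $\mathcal A$ misses a given group with probability at most $e^{-4}$. Hence it fails to have a collision at $(i,l)$ with probability at most $2e^{-4}<1/16$.

By Markov's inequality, $\mathcal A$ fails to confuse $i$ with probability at most $1/8$. A second application shows that $\mathcal A$ confuses at least half of $Z$ with probability at least $3/4$. Some small family thus confuses at least $|Z|/2$ indices, and Eq. 12 gives $|Z|\le n/K$. Q.E.D.

**Proof of Proposition 3:** The upper bound is Proposition 1. The last assertion follows from Proposition 2 with $g=C$, since $C(T)\le w(T)$ on $\mathcal F$ and $C_m=C(N)$ for $m\ge I$.

For the lower bound we first show that, for real $n\ge1$ and integer $K\ge2$,

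$$C_n-C_{n/K}\le4\Gamma_m\tag{13}$$

in each of the following cases:

(a) $K=2$ and $n\le m$;

(b) $2^{28}nK^3\lceil\log_2(3n)\rceil\le m$.

Let $\Delta=C_n-C_{n/K}$, which we may assume positive. Start with a set of at most $n$ indices that attains $C_n$. As long as the current set has a nonempty subset $T$ with $C(T)<\Delta|T|/(2n)$, delete $T$. The deleted sets are disjoint, so their total covering cost is at most $\Delta/2$. The remaining set $J$ satisfies

$$C(J)\ge C_{n/K}+\frac\Delta2,\qquad C(T)\ge\frac{\Delta|T|}{2n}\quad\text{for all }T\subset J .\tag{14}$$

In particular $|J|>n/K$.

It suffices to find a concave problem on $J$, with at most $m$ constraints, such that $G(J)\ge\Delta/4$ and $G(T)\le C(T)$ for all nonempty $T\subset J$. Indeed, after zero terms are added outside $J$, the gap of any $T\in\mathcal F$ is at most $C(T\cap J)\le w(T)$.

In case (a) put $\gamma=\Delta/(2n)$. Give each $i\in J$ one variable $x_i\in[0,1]$, its own constraint $x_i\le b_i$, and the cost $\gamma\min\{0,2-4x_i\}$. This cost is nonincreasing. Its convex envelope is $-2\gamma x_i$, and the largest difference between the two is $\gamma$. The terms are independent, so $G(T)=\gamma|T|$. By Eq. 14 this is at most $C(T)$, and $G(J)>\gamma n/2=\Delta/4$.

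In case (b) take the basic example on all nonempty subsets of $J$, with prices $C(T)$ and vectors $a_{iT}=\chi(\phi_{iT})$, where the words come from Lemma 2. It has at most $n(LQ+2)\le m$ constraints. By Lemma 1 we need only prove that $V(J)\ge\Delta/4$.

Suppose that $y$ is sufficient and $\sum_TC(T)y_T<\Delta/4$. Equation 14 gives $\sum_T|T|y_T<n/2$, and Eq. 8 shows that every $i\in J$ satisfies condition (ii) of Lemma 2. Hence all but at most $n/K$ indices lie in sets with $y_T\ge1/2$. It follows that

$$C(J)\le C_{n/K}+\sum_{T:\,y_T\ge1/2}C(T)\le C_{n/K}+2\sum_TC(T)y_T<C_{n/K}+\frac\Delta2 ,$$

contrary to Eq. 14. This proves Eq. 13. Note that Eq. 13 also holds when $n<1$, since its left side is then zero.

We finish by summing Eq. 13 over scales that shrink doubly exponentially, a device used for subadditive functions by Dütting, Kesselheim, and Lucier [12]. Let

$$k_0=28+\big\lceil\log_2\lceil\log_2(3m)\rceil\big\rceil,\qquad n_k=m\,2^{-k_0-k}.$$

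Applying case (a) $k_0+3$ times gives $C_m-C_{n_3}\le4(k_0+3)\Gamma_m$. For $k\ge3$, case (b) with $n=n_k$ and $K=2^{\lfloor k/3\rfloor}$ gives

$$C_{n_k}-C_{n_{k+\lfloor k/3\rfloor}}\le4\Gamma_m .$$

We have $k+\lfloor k/3\rfloor\ge6k/5$ for $k\ge3$. After $O(\ln\ln(m+2))$ such steps, therefore, $k>\log_2m$ and $C_{n_k}=0$. Since also $k_0=O(\ln\ln(m+2))$, adding the inequalities proves Eq. 11. Q.E.D.

One might hope to improve Eq. 5 by averaging over overlapping subproblems. For instance, if $I=3$ and each pair has gap at most 1, averaging suggests the bound $3/2$. The basic example on the three pairs, with unit prices and unit vectors, has gap 2. The next result gives the worst error of this kind. A *fractional cover* is a set of weights $\lambda_T\ge0$, carried by sets with $G(T)<\infty$, such that $\sum_{T\ni i}\lambda_T\ge1$ for all $i\in N$.

**Proposition 4:** Under Assumption A, every fractional cover satisfies

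$$G(N)\le(1+\ln m)\sum_T\lambda_TG(T).$$

For all large $m$ there is a concave problem with $m$ constraints, and a fractional cover, for which

$$G(N)\ge\big(\ln m-6\ln\ln m-O(1)\big)\sum_T\lambda_TG(T)>0 .$$

**Proof:** Chvátal [13] showed that a nonempty set of at most $m$ elements has a cover whose cost is at most $1+\ln m$ times that of any fractional cover. The first assertion follows from this and Eq. 5.

For the second we use a standard random set system. Let $q\ge4$ be an integer and let $I=\lceil4q^3e^{q+4}\rceil$. Form $q^4$ labeled sets by placing each index, independently, in a uniformly chosen collection of $q^3$ of them. A given index avoids $q^2$ specified sets with probability

$$\prod_{j=0}^{q^2-1}\Big(1-\frac{q^3}{q^4-j}\Big)\ge\Big(1-\frac1{q-1}\Big)^{q^2}\ge e^{-q^2/(q-2)}\ge e^{-q-4}.$$

The probability that some $q^2$ sets cover $N$ is thus at most $q^{4q^2}e^{-4q^3}<1$. Fix an outcome in which no $q^2$ sets do so. The weights $q^{-3}$ cover every index and have total $q$. Discard empty sets, and merge equal sets by adding their weights.

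Take the basic example on this family, with unit prices and with distinct unit vectors of $\mathbb R^{q^3}$ at each index. Lemma 1 gives $G(N)>q^2$ and $\sum_T\lambda_TG(T)\le q$. The latter sum is positive by the first assertion. The number of constraints is $I(q^3+2)=O(q^6e^q)$. Taking the largest $q$ for which this number is at most $m$ completes the proof. Q.E.D.

Examples with independent terms have additive gap functions, so their gaps never exceed the cost of a fractional cover. Proposition 4 thus shows that such examples could not establish Eq. 11.

## 5. INTEGER VARIABLES AND SUMS OF SETS

Since [2] is directed at integer programming, we record that discrete constraint sets permit no additional relations. We also give the geometric form of Proposition 2, with $d$ measured in the Euclidean norm.

**Proposition 5:** Let a problem with $m$ constraints satisfy Assumption A and have a finite gap function $G$, and let $\varepsilon>0$.

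(a) There is a problem with $m$ constraints whose gap function differs from $G$ by at most $\varepsilon$, in which each $X_i$ is the set of integer points of a box and each $h_i$ is linear. It satisfies Assumptions A2 and A3 of [2].

(b) There are compact sets $A_i\subset\mathbb R^{m+1}$ such that $|d(\sum_{i\in S}A_i)-G(S)|\le\varepsilon$ for all nonempty $S\subset N$.

**Proof:** Let the positive integer $B$ bound the absolute values of all coordinates of the sets $Y_i$. Let $\mathbf 1$ denote a vector of ones, and let $\Lambda$ be large.

(a) First replace term $i$ by a term with variable $z_i\in[-B,B]^m$, constraint function $z_i$, and cost

$$\min_{x\in X_i}\big\{f_i(x)+\Lambda\|(h_i(x)-z_i)^+\|_1\big\}.\tag{15}$$

The new gap of $S$ is at most $G(S)$. To see this, take any convex combination of points $(z_i)_{i\in S}$, together with minimizers $x_i$ in Eq. 15. Let $\bar z$, $\bar u$, and $\bar e$ be the averages of $\sum z_i$, $\sum f_i(x_i)$, and $\sum(h_i(x_i)-z_i)^+$. The average cost is $\bar u+\Lambda\|\bar e\|_1$. A repair of $S$ gives points $x_i'\in X_i$ with

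$$\sum_{i\in S} h_i(x_i')\le\bar z+\bar e,\qquad\sum_{i\in S} f_i(x_i')\le\bar u+G(S).$$

Since $\bar z\ge-|S|B\mathbf 1$, we can lower the points $h_i(x_i')$ within the box, by a total of at most $\bar e$, until their sum is at most $\bar z$. The resulting cost is at most $\bar u+\Lambda\|\bar e\|_1+G(S)$, as required.

For fixed $b$, the new dual value is at most $D_S(b)$. The new primal value is at least

$$\min_x\Big\{\sum_{i\in S}f_i(x_i)+\Lambda\Big\|\Big(\sum_{i\in S}h_i(x_i)-b\Big)^+\Big\|_1\Big\},$$

which tends to $P_S(b)$ as $\Lambda\to\infty$, by compactness. Hence the new gaps tend to $G$. Fix $\Lambda$ so that all errors are at most $\varepsilon/2$.

Now restrict each $z_i$ to the grid $\delta\mathbb Z^m$, where $1/\delta$ is an integer. Rounding down preserves feasibility, and Eq. 15 is $\Lambda$-Lipschitz in the $\ell_1$ norm. The primal and dual values therefore increase by at most $I\Lambda m\delta$, which is at most $\varepsilon/2$ for small $\delta$. Rescaling makes the variables integer. Assumption A3 holds because the lowest corner of the box is a grid point.

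(b) Let $A_i^0$ be the union of the boxes $[y,B\mathbf 1]$ over $y\in Y_i$. Then $\sum_{i\in S}A_i^0$ is the union of the boxes $[y,|S|B\mathbf 1]$ over $y\in Y_S$. Its convex hull is the same union over $y\in\operatorname{conv}(Y_S)$. Obtain $A_i$ from $A_i^0$ by multiplying the first $m$ coordinates by $\Lambda$.

We describe points by their unstretched coordinates. If $(z,u)$ lies in the hull of the sum, then $(z,\max\{u,P_S(z)\})$ lies in the sum. Hence $d(\sum_{i\in S}A_i)\le G(S)$.

Conversely, let $(z,u)$ attain the minimum in Eq. 1 for some $b$. Its nearest points in the sum are within distance $G(S)$, so their first $m$ coordinates tend to $z$ as $\Lambda\to\infty$. By compactness, the lower limit of their last coordinates is at least $P_S(b)$. Thus

$$\liminf_{\Lambda\to\infty}d\Big(\sum_{i\in S}A_i\Big)\ge P_S(b)-D_S(b).$$

Taking the supremum over $b$ shows that $d(\sum_{i\in S}A_i)\to G(S)$. Q.E.D.

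Combining part (b) with Proposition 2 and the inequality of [7], we find that in every dimension greater than $24I^4$ the closure of the set of possible vectors $\big(d(\sum_{i\in S}A_i)\big)_S$ is exactly the cone of nonnegative functions satisfying Eq. 10.

For duality gaps, the conclusion is that information about subproblems can improve the estimate of [2] as far as $C_m$. It can improve it no further when $m\ge24I^4$, and by at most a further factor $O(\log\log m)$ in general. We have not determined whether that factor can be replaced by a constant, or the least number of constraints for which Proposition 2 holds.
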